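# The Exact Cost of Success-Based Step-Size Adaptation on High-Dimensional Spherical Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The design of step-size adaptation for $(1\overset{+}{,}\lambda)$ Evolution Strategies is treated as an optimization over all rules that observe past successes, mutation lengths and selected indices, with unlimited memory. The problem is solved on spherical functions as the dimension $n$ grows, for fixed $\lambda$ and isotropic mutations of concentrated length, such as Gaussian ones. The best exponential decay constant falls short of that of an ideal strategy, which knows the distance to the optimum, by $(\kappa+o(1))/n^2$, where $\kappa>0$ is explicit. An information inequality shows that no rule does better, and a stochastic Lyapunov function shows that the limit is reached. For the $(1+1)$-ES, it is reached by the classical two-multiplier rule with multipliers $e^{A/n}$ and $e^{-B/n}$, where the constants $A\approx0.5546$ and $B\approx0.4828$ are uniquely determined. Adaptation then costs about 12.4 evaluations per decimal digit of accuracy.

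**Keywords:** Step-size Adaptation, Evolution Strategy, Lyapunov Function Theory, Convergence Rate, Information Inequality

## 1 Introduction

An Evolution Strategy (ES) must match its step size to a distance to the optimum that it cannot observe. Success-based rules do so by multiplying the step size by $\alpha_s$ after a success and by $\alpha_f$ after a failure. Correa, Wanner and Fonseca [1] proposed to obtain these multipliers, and the number of offspring $\lambda$, from a convergence proof. They optimized a Lyapunov bound on symmetric unimodal functions of one variable. This leaves open which parameters optimize the true rate, and whether a more elaborate rule could make better use of the same observations.

The present work answers both questions on spherical functions of $n$ variables as $n\to\infty$, for fixed $\lambda$ and isotropic mutations of concentrated length. The competing rules may use all past successes, mutation lengths and selected indices, but not the mutation directions. The smallest possible loss with respect to the ideal step size is determined, including its constant, under both types of selection.

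For the $(1+1)$-ES, the two-multiplier rule is shown to be optimal among all these rules. Its parameters follow from a simple principle: at the ideal step size, the change in the logarithm of the step size must have the same mean *and the same variance* as the change in the logarithm of the distance. For the $(1,4)$-ES and the $(1,5)$-ES, no pair of multipliers is optimal from every initial condition.

## 2 Literature Review

The progress of an ideal step size on the sphere, and the associated success probability $0.27$, go back to [2, 3]. The ideal step size bounds the rate of every adaptation rule [4], and general speed limits of order $1/n$ are given in [5, 6]. These bounds also apply to the ideal strategy, so they do not measure the cost of adaptation.

Linear convergence of actual success-based rules has been proved by runtime analysis [7], Markov chain stability [8] and drift analysis [9, 10], and was recently extended to smooth functions satisfying the Polyak–Łojasiewicz condition [11]. Non-elitist strategies are treated in [12, 13]. These works give the existence, the sign or the order of the rate. They do not identify the best multipliers, and [10] lists $\ln\alpha_s$ of order $1$, $n^{-1/2}$ and $n^{-1}$ as typical choices. In discrete search spaces, a suitably tuned success rule matches the best fitness-dependent mutation rate on LeadingOnes up to lower-order terms [14]. The corresponding lower-order term is what is determined here.

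The closest methods come from filtering. The choice of a constant gain for tracking is classical [15]. Asymptotic optimality of a Kalman filter applied to scores is due to Goggin [16]. Banerjee and Gurvich [17] quantify it for linear systems with non-Gaussian noise, and tracking from one-bit observations is studied in [18]. In an ES, the state noise and the observation come from the same mutation, the rule controls the laws of both, and global stability is part of the problem. The information inequality below is of van Trees type [19]. It is obtained by integrating by parts along the trajectory, an idea borrowed from Malliavin calculus [20].

## 3 The ES Under Study

The objective $f:\mathbb R^n\to\mathbb R$ is *spherical*, that is, a strictly increasing function of the distance to its minimum point, which is placed at zero. For $n=1$ this is the class of [1]. From an initial condition $x_0\ne0$, $d_0>0$, generation $t$ creates the offspring

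$$x_{i,t}=x_t+d_tL_{i,t}\,\mu_{i,t},\qquad i=1,\dots,\lambda. \tag{1}$$

The directions $\mu_{i,t}$ are uniform on the sphere of radius $\sqrt n$, the lengths $L_{i,t}$ are copies of a positive variable $L=L(n)$, and all are independent. It is assumed that

$$EL^2=1,\qquad E\ln^2L<\infty,\qquad \sup_nE\,|\sqrt n(L-1)|^j<\infty\quad\text{for all }j\geq1. \tag{2}$$

This covers Gaussian mutations, uniform mutations in a ball, and $L\equiv1$.

Under comma selection, where $\lambda\ge2$, the next parent is the best offspring. Under plus selection, the current parent also competes. Let $I_t$ be the index of the selected individual, with $0$ for the parent. Fix $\nu\in\{1,\dots,\lambda\}$ and define the success signal

$$S_t=\min\bigl\{\nu,\ \#\{i:f(x_{i,t})\le f(x_t)\}\bigr\}.$$

The choice $\nu=1$ gives the success bit of [1], and $\nu=\lambda$ gives the number of successful offspring.

A *rule* computes $d_{t+1}>0$ as an arbitrary measurable function of $t$, the initial condition, an independent random seed, and all $S_j$, $I_j$, $L_{i,j}$ with $j\le t$. It may depend on $n$. A rule is *memoryless* if it has the form

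$$d_{t+1}=d_t\exp\bigl(k_n(S_t)/n\bigr) \tag{3}$$

for some real function $k_n$. For $\nu=1$, this is the two-multiplier rule with $\alpha_s=e^{k_n(1)/n}$ and $\alpha_f=e^{k_n(0)/n}$.

## 4 Theoretical Background

Let $r_t=\|x_t\|$. Speed is measured by the exponential decay constants

$$\underline a=\liminf_{t\to\infty}\frac1t\ln\frac{r_0}{r_t},\qquad \bar a=\limsup_{t\to\infty}\frac1t\ln\frac{r_0}{r_t}.$$

The stochastic Lyapunov method of Semenov and Terkel [21] rests on the following consequence of the strong law for martingales.

**Proposition 1.** *Let $V_t$ be adapted to a filtration $(\mathcal A_t)$ and let $a\in\mathbb R$. If $E[V_{t+1}\mid\mathcal A_t]\le V_t-a$, and $\operatorname{Var}(V_{t+1}\mid\mathcal A_t)$ is bounded by a constant, then $\limsup V_t/t\le-a$ almost surely.*

Define the normalized logarithmic step size and the gain by

$$u_t=\ln\frac{nd_t}{r_t},\qquad G_t=n\ln\frac{r_t}{r_{t+1}}.$$

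Consider one generation with $u_t=u$, write $E_u$ for the expectation, and put $\sigma=e^u$ and $\sigma_i=\sigma L_i$. The projections $\xi_i=-\langle\mu_i,x_t\rangle/r_t$ are independent, with density $g_n(\xi)\propto(1-\xi^2/n)_+^{(n-3)/2}$. By (1),

$$\|x_{i,t}\|^2=r_t^2(1-2Y_i/n),\qquad Y_i=\sigma_i\xi_i-\sigma_i^2/2. \tag{4}$$

Let $Y=\max_iY_i$ and $\gamma_n(y)=-\frac n2\ln(1-2y/n)$. Then $G=\gamma_n(Y)$ under comma selection and $G=\gamma_n(Y^+)$ under plus selection. Put $\varphi_n(u)=E_uG$ and $\varphi_n^*=\sup_u\varphi_n(u)$. The *ideal* strategy observes $r_t$ and keeps $u_t$ at the maximizer. Its decay constant is $\varphi_n^*/n$.

In the *limit model*, the $\xi_i$ are standard normal, with density $g$ and distribution function $\Phi$, while $L\equiv1$ and $\gamma_n$ is replaced by the identity. Its expectations are written $\mathbb E_u$, and $\varphi(u)=\mathbb E_uG$. With $M=\max_i\xi_i$,

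$$\varphi=\sigma\,\mathbb EM-\sigma^2/2\quad\text{(comma)},\qquad \varphi=\sigma\,\mathbb E(M-\sigma/2)^+\quad\text{(plus)}.$$

Since $M$ has a log-concave density, $\mathbb E(M-\sigma/2)^+$ is log-concave in $\sigma$. In both cases, therefore, $\varphi$ has a unique maximizer $u^*$, and $c=-\varphi''(u^*)>0$. Write $\varphi^*=\varphi(u^*)$, $\sigma^*=e^{u^*}$, $\mathbb E=\mathbb E_{u^*}$ and $p=\mathbb P(S\ge1)$.

Let $\Lambda_S$ be the score of the signal, namely $\partial_u\ln\mathbb P_u(S=s)$ at $u=u^*$ and $s=S$. Let $P$ be the positive root of the Riccati equation

$$\mathbb E[\Lambda_S^2]\,P^2+2\,\mathbb E[G\Lambda_S]\,P=\mathbb E[\operatorname{Var}(G\mid S)], \tag{5}$$

and define

$$k(S)=-\mathbb E[G\mid S]-P\Lambda_S,\qquad \kappa=cP/2. \tag{6}$$

Informally, $k$ is a Kalman update. It subtracts the expected progress and then corrects the estimate of the distance.

With $D=G+k(S)$ and $\beta=-\mathbb E[k(S)\Lambda_S]$, equation (5) gives

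$$\mathbb E[D\mid S]=-P\Lambda_S,\qquad \mathbb ED^2=2\,\mathbb E[GD]=2P\beta>0. \tag{7}$$

Hence $\mathbb Ek(S)=-\mathbb EG$ and $\operatorname{Var}k(S)=\operatorname{Var}G$. For $\nu=1$, these identities and $\beta>0$ determine $A=k(1)$ and $B=-k(0)$:

$$A+B=\sqrt{\frac{\operatorname{Var}G}{p(1-p)}},\qquad B=\varphi^*+(A+B)p. \tag{8}$$

In the two theorems below, $f$ is spherical, (2) holds, and $\lambda$, $\nu$ and the type of selection are fixed.

**Theorem 1.** *There is a sequence $\varepsilon_n\to0$ such that the following hold for all large $n$.*

*(i) For every rule and every initial condition, almost surely,*
$$\bar a\le\frac{\varphi_n^*}{n}-\frac{\kappa-\varepsilon_n}{n^2}.$$

*(ii) Some rule that uses only the signals $S_t$ satisfies, from every initial condition, almost surely,*
$$\underline a\ge\frac{\varphi_n^*}{n}-\frac{\kappa+\varepsilon_n}{n^2}.$$

Thus adaptation costs $\kappa/\varphi^{*2}+o(1)$ additional generations for each reduction of the distance by a factor $e$. A sequence of rules, one for each $n$, is called *optimal* if it satisfies the inequality in (ii), from every initial condition and for all large $n$, with some $\varepsilon_n\to0$.

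**Theorem 2.** *(i) For the $(1+1)$-ES, the two-multiplier rule with $\alpha_s=e^{A/n}$ and $\alpha_f=e^{-B/n}$ is optimal.*

*(ii) Every optimal sequence of memoryless rules satisfies $k_n\to k$.*

*(iii) If $\nu=1$ and $A<0$, no sequence of two-multiplier rules is optimal.*

The number of offspring and the distribution of the mutation lengths can be optimized as well.

**Corollary 1.** *On spherical functions, consider all $(1\overset{+}{,}\lambda)$-ESs with independent uniform mutation directions, where $\lambda$ may depend on $n$. Let the $\lambda$ positive step lengths be chosen arbitrarily from past lengths, successes, selected indices and independent randomness. The best decay constant per function evaluation is*

$$\frac{\varphi^*}{n}+\frac{5c/4-\kappa+o(1)}{n^2},$$

*with the constants of the $(1+1)$-ES, namely $\varphi^*\approx0.2025$ and $5c/4-\kappa\approx0.096$. It is attained by the rule of Theorem 2(i) with $L\equiv1$.*

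## 5 Convergence Rate Analysis

The proofs are organized in four steps:

1. Estimating the gain and the information in one generation.
2. Bounding the speed of every rule.
3. Constructing a Lyapunov function that certifies a matching speed.
4. Showing that the parameters are unique, and choosing $\lambda$.

Throughout, $n$ is large, and $C$ and $c_0$ denote positive constants that do not depend on $n$ or on the state.

### Step 1: One Generation

Since $Y_i\le\xi_i^2/2$ and $\gamma_n(y)\ge y$,

$$\min\{Y,0\}\le G\le\Xi:=\max_i\gamma_n(\xi_i^2/2),\qquad Ee^{\Xi/4}\le C. \tag{9}$$

The last bound follows from $e^{\gamma_n(\xi^2/2)/4}g_n(\xi)\le Ce^{-\xi^2/4}$.

The limit model is extended to $u=\pm\infty$ by continuity. In particular, $\varphi(-\infty)=0$, while $\varphi(\infty)$ is $0$ under plus selection and $-\infty$ under comma selection.

**Lemma 1.** *(a) Let $Q=G^j1_{\{S=s\}}$ with $j\in\{0,1,2\}$. Then $E_uQ-\mathbb E_uQ$ and its first two derivatives in $u$ are $O(1/n)$, uniformly on compact sets.*

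*(b) If $u=u(n)\to\bar u\in[-\infty,\infty]$, then $\varphi_n(u)$ and the law of $S$ converge to their limit-model values at $\bar u$. Under comma selection, $\varphi_n(u)\le C-c_0\min\{\sigma^2,n\}$.*

*(c) Fix $n$ and $m$. If the step size is constant for $m$ generations, the conditional variance of $\ln r_{t+m}$ is bounded uniformly in $(x_t,d_t)$.*

*Proof.* (a) Given the lengths, $Y_i$ has density $\sigma_i^{-1}g_n(\xi)$, where $\xi=y/\sigma_i+\sigma_i/2$. At fixed $y$, one has $\partial\xi/\partial\ln\sigma_i=\sigma_i-\xi$. Differentiation therefore produces only derivatives of $g_n$ multiplied by polynomials in $(\sigma_i,\xi)$. Expanding $\ln g_n$ for $|\xi|\le n^{1/4}$, and bounding both densities directly elsewhere, gives

$$|g_n^{(j)}(\xi)-g^{(j)}(\xi)|\le Cn^{-1}e^{-\xi^2/8},\qquad j\le2.$$

Also $|\gamma_n(Y)-Y|\le(Y^2+\Xi^2)/n$. Replacing $g_n$ by $g$, and $\gamma_n$ by the identity, thus changes the conditional expectation and its first two derivatives by at most $1/n$ times a polynomial in the $\sigma_i$.

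The resulting Gaussian expression is smooth in the $\ln\sigma_i$, with derivatives polynomially bounded in the $\sigma_i$. Expand it to second order in the $L_i-1$ on the event $\max_i|L_i-1|\le1/2$. By (2), the complementary event is negligible and $E(L-1)=-\frac12E(L-1)^2=O(1/n)$. This proves (a).

(b) If $\sigma\to0$, then $G\to0$ in probability and each offspring succeeds with probability tending to $1/2$. If $\sigma\to\infty$, the success probability tends to zero. The required uniform integrability follows from (9). Under comma selection, the event that all $L_i\ge1/2$ and all $\xi_i\le0$ has probability at least $2^{-\lambda-1}$. On it, $G\le-\frac n2\ln(1+\sigma^2/(4n))$, which together with (9) gives the stated bound.

(c) Under plus selection, $0\le G\le\Xi$. Under comma selection, (4) shows that $\|x_{i,t}\|^2/(r_t^2+nd_t^2L_i^2)$ lies in $[1-|\xi_i|/\sqrt n,\,2]$. Since $E\ln^2L<\infty$, the variable $\ln r_{t+1}$ differs from $\frac12\ln(r_t^2+nd_t^2)$ by a term with uniformly bounded second moment. The latter expression is 1-Lipschitz in $\ln r_t$, so the bound can be iterated. ∎

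By Lemma 1, $\varphi_n$ has a unique maximizer $u_n^*=u^*+O(1/n)$. Define the truncated loss

$$\ell(u)=\min\{\varphi_n^*-\varphi_n(u),\,n\}.$$

For each $\varepsilon\in(0,c)$, there is $\delta>0$ such that, for large $n$ and all $u$,

$$\ell(u)\ge\tfrac12(c-\varepsilon)\min\{(u-u_n^*)^2,\delta^2\}. \tag{10}$$

Under comma selection, moreover,

$$\min\{\sigma^2,n\}\le C(1+\ell(u)). \tag{11}$$

Proposition 1 and Lemma 1(c), applied to $\sum_j(G_j-\varphi_n(u_j))$, show that every rule satisfies

$$\frac nt\ln\frac{r_0}{r_t}\le\varphi_n^*-\frac1t\sum_{j<t}\ell(u_j)+o(1)\quad\text{almost surely as }t\to\infty. \tag{12}$$

Next, let $K=0$ under plus selection and $K=n$ under comma selection. The *outcome* of a generation is $W=(I,S,Y)$ if $Y>-K$, and a single symbol $\dagger$ otherwise. Given the lengths, $W$ has a density $q(\cdot\,;u)$, with respect to Lebesgue measure in $y$ and counting measure on the labels $(I,S)$ and on $\dagger$.

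This density is a polynomial in the densities and distribution functions of the $Y_i$. It is therefore continuously differentiable in $u$, and in $y\neq0$. Let $\Lambda=\partial_u\ln q(W;u)$ be its score, which has conditional mean zero.

**Lemma 2.** *For all $u$, $E_u\Lambda^2\le C(1+\ell(u))$. Given the lengths, the fourth moment of $\Lambda$ is at most $C(1+\max_i\sigma_i^4)$. Under comma selection, $\Pr_u(W=\dagger)\le C(n^{-2}+\ell(u)/n)$.*

*Proof.* The score of $Y_i$ is $-1+(\sigma_i-\xi_i)(g_n'/g_n)(\xi_i)$. Each fixed moment of $\xi_i$ and of $(g_n'/g_n)(\xi_i)$ is bounded for large $n$. The score of a statistic is the conditional expectation of the full score, which gives the fourth-moment bound.

The outcome is almost surely a function of the independent variables $\max\{Y_i,-K\}$. Each has Fisher information at most $C(1+\sigma_i^2)$. If $\sigma_i^2>4K$, then $Y_i>-K$ forces $\xi_i>\sigma_i/4$, so the uncensored part contributes at most $C$. In that case, the atom at $-K$ has mass at least $1/2$, and the derivative of this mass is minus the integral of the score over the uncensored part. It too contributes at most $C$. Averaging over the lengths gives $E_u\Lambda^2\le C(1+\min\{\sigma^2,K\})$, and (11) applies.

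Finally, under comma selection, Markov's inequality and (11) give

$$\Pr\nolimits_u(Y\le-n)\le C\min\{1,(1+\sigma^4)/n^2\}\le C(1+\ell)^2/n^2,$$

and $\ell\le n$. ∎

### Step 2: A Bound for Every Rule

Let $z_t=u_t-u_n^*$ and $N=\lceil n^{3/2}\rceil$. Write $\overline E$ for the expectation when $t$ is also drawn uniformly from $\{0,\dots,N-1\}$. It suffices to show that every sequence of rules and initial conditions satisfies

$$\liminf_{n\to\infty}\ n\,\overline E\,\ell(u_t)\ge\kappa. \tag{13}$$

Indeed, the bound is then uniform over rules and initial conditions. Given the past at any multiple of $N$, the continuation is again a rule with a deterministic initial condition. Proposition 1, applied to minus the accumulated losses of successive windows of length $N$, and (12) then yield Theorem 1(i).

In proving (13), it may be assumed that $\overline E\ell\le\kappa/n$. The idea is to perturb the gains without changing anything that the rule observes. The rule cannot respond to such a perturbation, which therefore shifts $z_t$.

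*Exceptional generations.* Under comma selection, let $\tau$ be the first generation with outcome $\dagger$. Under plus selection, let $\tau=\infty$. Lemma 2 gives $\Pr(\tau<N)=O(n^{-1/2})$.

Call generation $t$ *regular* if $|z_t|\le n^{-1/4}$ and all $|L_{i,t}-1|\le n^{-1/4}$, and let $\eta_t$ be the indicator of this event. By (2), (10) and Lemma 2,

$$\overline E(1-\eta_t)\to0,\qquad \overline E[\Lambda_t^2;|z_t|>1]\to0,\qquad \overline E[\Lambda_t^4;|z_t|\le1]\le C. \tag{14}$$

*The perturbation.* For $s\ge1$, let $v(s,\cdot)$ be smooth with compact support in $(0,\infty)$. Let $v(0,\cdot)$ be smooth with compact support in $(-\infty,0)$ under comma selection, and zero under plus selection. These functions do not depend on $n$. Define a function of the outcome by

$$\psi=-\partial_y(vq)/q,$$

with $v=\psi=0$ at $\dagger$. In regular generations, $\psi$ is bounded and has conditional mean zero.

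The same definitions apply in the limit model, with no censoring under comma selection. There, the index of the best offspring is uniform and independent of $(S,Y)$, and can be dropped. Assume that

$$\theta:=\mathbb Ev=\mathbb E[G\psi]>0,$$

where the equality is an integration by parts.

In regular generations, $q$ and its first derivatives converge locally uniformly to their limit-model values, and the limit density is positive. Together with the fourth-moment bound, this shows that the means of $v$ and $(\psi-\Lambda)^2$, given the past and the lengths, converge uniformly to $\theta$ and $\mathbb E(\psi-\Lambda)^2$.

Put $\rho=1-\theta/n$, and define

$$w_j=\frac{\eta_j\,v(S_j,Y_j)\,\gamma_n'(Y_j)}n,\qquad h_t=\sum_{j<t}\rho^{t-1-j}w_j,$$

$$\zeta_j=\eta_j\psi_j-\rho h_j\Lambda_j,\qquad Z_t=\sum_{j<t}\rho^{t-1-j}\zeta_j.$$

In this step, $Y_j$ denotes the value of $Y$ in generation $j$. The variables $nw_j$ and $h_t$ are bounded, and the $\zeta_j$ are square-integrable martingale differences.

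*An exact identity.* Let $\chi(z)=\delta\tanh(z/\delta)$, with $\delta$ as in (10). Then

$$E[\chi'(z_t)h_t;\ \tau\ge t]=E[\chi(z_t)Z_t;\ \tau\ge t]. \tag{15}$$

To see this, condition on the seed and on all lengths. On $\{\tau\ge t\}$, the outcomes have joint density $\prod_{l<t}q(W_l;u_l)$, where

$$u_l=\ln\frac{nd_l}{r_0}+\frac1n\sum_{j<l}G_j.$$

The step size $d_l$ depends only on the discrete parts of the earlier outcomes. Fix $j<t$ with $W_j\neq\dagger$, and vary $Y_j$ with its label and all other outcomes held fixed. All step sizes stay constant, and $\partial u_l/\partial Y_j=\gamma_n'(Y_j)/n$ for $l>j$. The indicator $\eta_j$ does not depend on $Y_j$.

The function $\eta_j\,v(S_j,Y_j)\,\chi(z_t)\prod_{l<t}q(W_l;u_l)$ is continuously differentiable and compactly supported in $Y_j$, so its derivative integrates to zero. Integrating over the remaining variables gives

$$E\bigl[\eta_j\psi_j\chi(z_t);\tau\ge t\bigr]=E\Bigl[w_j\Bigl(\chi'(z_t)+\chi(z_t)\sum_{j<l<t}\Lambda_l\Bigr);\tau\ge t\Bigr].$$

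Lemma 2 justifies Fubini's theorem. Zeros of $q$ cause no difficulty, since $\partial_uq$ vanishes there. Multiplying by $\rho^{t-1-j}$ and summing over $j$ proves (15).

*The resulting inequality.* The conditional mean of $nw_j$ tends to $\theta$ in $L^1(\overline E)$. The martingale part of $h_t$ has variance $O(1/n)$. The weights $\rho^{t-1-j}/n$ sum to $(1-\rho^t)/\theta$, and $N/n\to\infty$. Hence $\overline E|h_t-1|\to0$, and the average of the left side of (15) tends to $1$.

Furthermore, $\zeta_t-\eta_t(\psi_t-\Lambda_t)=(\eta_t-\rho h_t)\Lambda_t$ tends to zero in $L^2(\overline E)$, by (14). Consequently,

$$\overline EZ_t^2\le\frac{\overline E\zeta_t^2}{1-\rho^2}=\frac n{2\theta}\bigl(\mathbb E(\psi-\Lambda)^2+o(1)\bigr).$$

The Cauchy–Schwarz inequality in (15) now gives

$$\liminf_{n\to\infty}\ n\,\overline E\chi(z_t)^2\ge\frac{2\,\mathbb E[G\psi]}{\mathbb E(\psi-\Lambda)^2}. \tag{16}$$

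*The best perturbation.* In the limit model, the functions $\psi$ obtained from all choices of $v$ are dense in

$$\{\psi\in L^2(W):\ \mathbb E[\psi\mid S]=0\}.$$

Indeed, $vq$ ranges over all smooth compactly supported functions on each half-line concerned. An element orthogonal to every such $\psi$ has zero distributional derivative in $y$ for each $s$. It is then a function of $S$, and hence zero.

By (7) and $\mathbb E[\Lambda\mid S]=\Lambda_S$, the function $\psi^*=\Lambda+D/P$ belongs to this space. Since $\mathbb E[G\Lambda]=\varphi'(u^*)=0$, equation (7) also gives

$$\mathbb E[G\psi^*]=\beta>0,\qquad \mathbb E(\psi^*-\Lambda)^2=2\beta/P.$$

As $\psi\to\psi^*$, the right side of (16) tends to $P$. By (10), $\ell(u_t)\ge\frac12(c-\varepsilon)\chi(z_t)^2$. Letting $\varepsilon\to0$ proves (13), and with it Theorem 1(i). ∎

### Step 3: A Matching Lyapunov Function

A *block rule* keeps the step size constant for $m$ generations and then multiplies it by $e^{H/n}$. Here, $H$ is a function of the $m$ signals, and neither $m$ nor $H$ depends on $n$. Let $\bar G$ be the total gain of a block, and put $\Delta=\bar G+H$. A block changes $u$ by $\Delta/n$. In the limit model, take $m$ independent generations at the same $u$, and put $b(u)=\mathbb E_u\Delta$.

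**Lemma 3.** *Suppose that $b>0$ on $[-\infty,u^*)$, $b<0$ on $(u^*,\infty]$, and $b'(u^*)<0$. Then, from every initial condition, almost surely,*

$$\underline a\ge\frac{\varphi_n^*}n-\frac1{n^2}\left(\frac{c\,\mathbb E\Delta^2}{4|b'(u^*)|}+o(1)\right),$$

*where the error term does not depend on the initial condition.*

*Proof.* The Lyapunov function is

$$V=\ln r+U(u).$$

Up to a constant factor, the function used in [1] also has this form. Fix $\varepsilon>0$, and choose a smooth $U\ge0$ such that

$$U'(u^*)=0,\qquad U''(u^*)=\frac{m(c/2+2\varepsilon)}{|b'(u^*)|},$$

$$m(\varphi^*-\varphi)+U'b<0\quad\text{on }[-\infty,\infty)\setminus\{u^*\}. \tag{17}$$

Require also that $U$ be affine near $-\infty$, and affine on some $[R,\infty)$ with a slope $w>1$ so large that

$$m\varphi^*+\max|H|+(w-1)b(\infty)<0. \tag{18}$$

Such a choice is possible. The ratio $m(\varphi^*-\varphi)/|b|$ is continuous and bounded, and is equivalent to $mc|u-u^*|/(2|b'(u^*)|)$ near $u^*$. It suffices to take $|U'|$ above this ratio, with the sign of $u-u^*$.

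For a block that starts at $u$, define

$$\Psi_n(u)=nE[V_{t+m}-V_t]+m\varphi_n^*=m\varphi_n^*-E\bar G+nE[U(u+\Delta/n)-U(u)].$$

The claim is that

$$\limsup_{n\to\infty}\ n\sup_u\Psi_n(u)\le\tfrac12U''(u^*)\,\mathbb E\Delta^2. \tag{19}$$

By compactness, it is enough to consider sequences $u=u(n)\to\bar u\in[-\infty,\infty]$. Let $u_j$ denote the states within the block. If $\bar u<\infty$, then (9) shows that $e^{u_j}$, $n(u_j-u)$ and $\Delta$ have bounded moments of every fixed order. Three cases arise.

(A) *$\bar u<\infty$ and $\bar u\ne u^*$.* Taylor's formula and Lemma 1(b) show that $\Psi_n(u)$ tends to the left side of (17) at $\bar u$, which is negative.

(B) *$\bar u=\infty$.* Let $\Sigma$ be the sum of the $m\lambda$ lengths in the block. The triangle inequality gives

$$u_j\ge-\ln(e^{-u}+\Sigma/\sqrt n)-C/n,\qquad j\le m.$$

Hence all $u_j$ tend to infinity in probability, and $E\Delta\to b(\infty)$. Moreover, $u_m<R$ requires $\Sigma\ge c_0\sqrt n$, so $nE(R-u_m)^+\to0$ by (2). Since $U(u_m)-U(u)\le w\Delta/n+C(R-u_m)^+$,

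$$\Psi_n(u)\le m\varphi_n^*+EH+(w-1)E\Delta+o(1).$$

This is eventually negative, by (18).

(C) *$\bar u=u^*$.* Put $z=u-u^*$. Apply Lemma 1(a) to the successive generations, using $u_n^*=u^*+O(1/n)$ and the moment bounds on $n(u_j-u)$. This gives

$$E\Delta=b(u)+O(1/n),\qquad E\Delta^2\to\mathbb E\Delta^2,$$

$$m\varphi_n^*-E\bar G=\sum_{j<m}E[\varphi_n^*-\varphi_n(u_j)]\le m(c/2+\varepsilon)z^2+O(n^{-2}).$$

Taylor's formula, with $U'(u)=O(|z|)=o(1)$, then yields

$$\Psi_n(u)\le m(c/2+\varepsilon)z^2+U'(u)b(u)+\frac{U''(u^*)\,\mathbb E\Delta^2+o(1)}{2n}.$$

By the choice of $U''(u^*)$, the first two terms have a nonpositive sum for small $z$. This proves (19).

For fixed $n$, the conditional variance of $V_{t+m}$ is bounded, by Lemma 1(c) and because $U$ is Lipschitz. Proposition 1 and $\ln r\le V$ give the required decay at the ends of the blocks. Within a block, $\ln r$ exceeds its final value by at most $\sum_j\Xi_j/n$, which is almost surely $o(t)$ by (9). Letting $\varepsilon\to0$ completes the proof. ∎

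*Proof of Theorem 1(ii).* The function $b_0(u)=\varphi(u)+\mathbb E_uk(S)$ satisfies $b_0(u^*)=0$ and $b_0'(u^*)=-\beta$. It therefore has the sign of $u^*-u$ for $|u-u^*|\le\delta_0$, for some $\delta_0>0$. The sign may be wrong farther away, so a rarely used correction is added.

The probability $\mathbb P_u(S\ge1)$ is strictly decreasing in $u$. Choose $\delta_1>0$ such that it differs from $p$ by at least $2\delta_1$ whenever $|u-u^*|\ge\delta_0$. Let $\hat p$ be the fraction of generations in the block with $S\ge1$, and set

$$T=(1+\varphi^*+\max|k|)\bigl(1_{\{\hat p>p+\delta_1\}}-1_{\{\hat p<p-\delta_1\}}\bigr),$$

$$H=\sum_jk(S_j)+m(T-\mathbb ET).$$

Then $b(u)/m=b_0(u)+\mathbb E_uT-\mathbb ET$, and $\mathbb E_uT$ is nonincreasing. Thus $b'(u^*)\le-m\beta$, and $b$ has the required sign within distance $\delta_0$ of $u^*$.

For large $m$, Hoeffding's inequality gives the required sign elsewhere, because $\varphi\ge0$ to the left of $u^*$ and $\varphi\le\varphi^*$ everywhere. It also gives $m^2\operatorname{Var}T\to0$ at $u^*$. By (7), as $m\to\infty$,

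$$\frac{c\,\mathbb E\Delta^2}{4|b'(u^*)|}\le\frac{c\bigl(\sqrt{2mP\beta}+o(1)\bigr)^2}{4m\beta}\longrightarrow\kappa.$$

Apply Lemma 3 for each large $m$, and let $m$ grow sufficiently slowly with $n$. ∎

*Proof of Theorem 2(i).* For the $(1+1)$-ES, $\varphi=\sigma g(\sigma/2)-\frac12\sigma^2\Phi(-\sigma/2)$. Its maximizer $\sigma^*\approx1.2240$ solves $g(\sigma/2)=\sigma\Phi(-\sigma/2)$, and

$$p=\Phi(-\sigma^*/2),\qquad \varphi^*=\tfrac12\sigma^{*2}p,\qquad c=\mathbb EG^2=\sigma^{*2}p\,(1-\sigma^{*2}/4). \tag{20}$$

Equation (8) gives $A\approx0.5546$ and $B\approx0.4828$.

Take $m=1$ and $H=k(S)$, so that $b=\varphi+(A+B)\Phi(-\sigma/2)-B$. Then

$$\frac{\partial b}{\partial\sigma}=g(\sigma/2)\left[1-\frac{A+B}2-2\int_0^\infty e^{-y-2y^2/\sigma^2}\,dy\right].$$

The bracket is decreasing, so $b$ first increases and then decreases. Also $b(-\infty)=(A-B)/2>0$, $b(u^*)=0$, $b'(u^*)=-\beta$ and $b(\infty)=-B$. Lemma 3 therefore applies without any correction, and its constant equals $\kappa$ by (7). ∎

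### Step 4: Uniqueness and the Number of Offspring

*Proof of Theorem 2(ii).* Consider an optimal sequence of memoryless rules, and put

$$X_t=\sqrt n\,z_t,\qquad \Delta_t=G_t+k_n(S_t),\qquad R_n=1+\max|k_n|.$$

Then $X_{t+1}=X_t+\Delta_t/\sqrt n$. By (12) and Fatou's lemma for the bounded function $\ell$, the horizon $N\ge n^2$ of $\overline E$ can now be chosen so that $\overline E\ell\le(\kappa+o(1))/n$.

By (10), the averaged laws of $X_t$ are tight, and every limit $X$ satisfies $EX^2\le P$. It suffices to prove the claim along a further subsequence of any given subsequence, so all bounded sequences below may be assumed to converge.

The averaged laws of $X_t$ and $X_{t+1}$ differ by at most $1/N$ in total variation. Hence $\Delta_t/\sqrt n$ is tight. Since $z_t\to0$ in probability, $G_t$ is tight, and $S_t$ is asymptotically independent of $X_t$ and takes each value with positive limiting probability. Thus $R_n=O(\sqrt n)$. In the limit, adding an independent variable to $X$ preserves its law. The characteristic function of that variable must equal $1$ near zero, so the variable vanishes. Therefore $R_n=o(\sqrt n)$.

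Put $\beta_n=-\mathbb E[k_n(S)\Lambda_S]$ and $s_n^2=\mathbb E(G+k_n(S))^2$. The latter lies between two positive multiples of $R_n^2$, and (7) gives

$$s_n^2=2P\beta_n+\mathbb E(k_n(S)-k(S))^2. \tag{21}$$

For smooth compactly supported $F$, telescoping gives $\overline E[F(X_{t+1})-F(X_t)]=O(n^{-2})$. By (9)–(11), the states with $|z_t|>1$ contribute at most

$$Cn^{-1/2}\,\overline E[R_n+\ell(u_t);\ |z_t|>1]=o(1/n).$$

For the other states, expand $F$ to second order. The remainder is $O(R_n^3n^{-3/2})=o(s_n^2/n)$. When $X_t$ lies in the support of $F$, Lemma 1(a) gives

$$E_{u_t}\Delta=E_{u_n^*}\Delta-(\beta_n+o(R_n))X_t/\sqrt n,\qquad E_{u_t}\Delta^2=(1+o(1))s_n^2.$$

Multiplying by $n/s_n^2$ yields

$$\overline E\bigl[(e_n-\omega_nX_t)F'(X_t)+\tfrac12F''(X_t)\bigr]\to0,$$

where $e_n=\sqrt n\,E_{u_n^*}\Delta/s_n^2$ and $\omega_n=\beta_n/s_n^2=O(1/R_n)$.

The sequence $e_n$ is bounded. Otherwise $EF'(X)=0$ for every $F$, which no probability law satisfies. With limits $e_\infty$ and $\omega$, it follows that

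$$E\bigl[(e_\infty-\omega X)F'(X)+\tfrac12F''(X)\bigr]=0.$$

As $EX^2<\infty$, smooth truncation extends this identity to $F(x)=x$ and $F(x)=x^2$. Together, they give $2\omega\operatorname{Var}X=1$. Thus $\omega\ge1/(2P)$, and $R_n$ is bounded. Dividing (21) by $s_n^2$ now shows that $\mathbb E(k_n(S)-k(S))^2\to0$. ∎

*Proof of Theorem 2(iii).* If $A<0$, then $-B<A<0$. By part (ii), both multipliers of an optimal sequence would be smaller than one for large $n$. For such an $n$, the expected total length of the path is at most a constant times $d_0$. When $d_0/r_0$ is small, the process stays away from the optimum with positive probability. This contradicts optimality. ∎

*Proof of Corollary 1.* A strategy with $\lambda=1$ is a rule for $L\equiv1$, with $d_t$ equal to the chosen length divided by $\sqrt n$. Theorems 1(i) and 2(i) apply, and it remains to expand $\varphi_n^*=\varphi_n(u^*)+O(n^{-2})$. One has

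$$g_n(\xi)=g(\xi)\Bigl(1-\frac{\xi^4-6\xi^2+3}{4n}\Bigr)+O\bigl(n^{-2}e^{-\xi^2/8}\bigr),$$

$$G=Y^++\frac{(Y^+)^2}n+O\Bigl(\frac{\Xi^3}{n^2}\Bigr).$$

Moreover, $\int_y^\infty(\xi-y)(\xi^4-6\xi^2+3)g(\xi)\,d\xi=(y^2-1)g(y)$. By (20), the two corrections contribute $c/(4n)$ and $c/n$, respectively.

For $\lambda\ge2$, put $G_i=\gamma_n(Y_i^+)$, and let $\varphi^*$ still refer to the $(1+1)$-ES. There is $c_0>0$ such that, for large $n$ and any lengths,

$$E\max\{G_i,G_j\}\le2(\varphi^*-c_0),\qquad i\neq j.$$

Otherwise, by Lemma 1(b), both normalized lengths would tend to $\sigma^*$ along a sequence on which $E\min\{G_i,G_j\}\to0$. This is impossible, since the two gains are independent given the lengths.

The best offspring belongs to $\lambda-1$ pairs, so

$$E\max_iG_i\le\frac1{\lambda-1}\sum_{i<j}E\max\{G_i,G_j\}\le\lambda(\varphi^*-c_0).$$

Under either selection, $G\le\max_iG_i\le\Xi$. Proposition 1, applied to the sums of $\max_iG_i$, bounds the decay constant per evaluation by $(\varphi^*-c_0)/n$. Hence $\lambda=1$ is best. ∎

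Table 1 lists rounded values of the constants, obtained from (5)–(8). The strategies $(1,4)$ and $(1,5)$ have $A<0$, so Theorem 2(iii) applies to them.

| Strategy | $\sigma^*$ | $p$ | $\varphi^*$ | $A$ | $B$ | $\kappa$ | $\kappa/\varphi^{*2}$ |
|---|---|---|---|---|---|---|---|
| $(1+1)$ | 1.224 | 0.270 | 0.202 | 0.555 | 0.483 | 0.22 | 5.4 |
| $(1,2)$ | 0.564 | 0.627 | 0.159 | 0.200 | 0.763 | 0.48 | 19.0 |
| $(1,4)$ | 1.029 | 0.765 | 0.530 | −0.129 | 1.830 | 1.13 | 4.0 |
| $(1,5)$ | 1.163 | 0.807 | 0.676 | −0.296 | 2.268 | 1.31 | 2.9 |

**Table 1.** Design constants for the success bit ($\nu=1$). The last column is the limiting number of additional generations for each reduction of the distance by a factor $e$.

## 6 Conclusions

In this paper, the design of success-based step-size adaptation was solved on spherical functions in the limit of high dimension. The loss with respect to the ideal step size was bounded below for all rules that observe successes, mutation lengths and selected indices, and a Lyapunov function certified a matching rate. Within this class, the analysis determines the number of offspring, the mutation lengths and both multipliers. In particular, the preference for $\lambda=1$ found numerically in [1] for one variable holds in all large dimensions.

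The multipliers optimize the long-run rate, and need a number of generations of order $n$ to correct a poor initial step size by a constant factor. Open problems include the optimal rule in a fixed small dimension, non-spherical objectives, and rules that use mutation directions or comparisons with older offspring.
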